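# Bernstein–von Mises Theorems for Wasserstein Gibbs Posteriors under Dirichlet Process Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove nonparametric Bernstein–von Mises theorems for the Gibbs posterior with a Dirichlet process prior and a quadratic Wasserstein loss, under dependent observables. The limit is the Gaussian field whose covariance is the Dirichlet form of the data distribution. The critical dimension is two. Below it, the theorem holds almost surely for every ergodic process, centred at the empirical measure. In the plane it holds after an explicit diverging shift. In every dimension it holds around the posterior mean after a vanishing random perturbation of the ground cost and base measure. For independent data below the critical dimension, credible intervals are conservative exactly when the learning rate is at most the spectral gap of the data distribution. For regular densities in dimension two and above, their coverage tends to zero unless an explicit bias term vanishes.

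## 1 Introduction

A Gibbs posterior replaces the likelihood in Bayes' rule by an exponentiated loss [2]. Mildner [17] recently obtained almost sure contraction rates for these measures on arbitrary hypothesis spaces. The main example there combines a Dirichlet process prior with a Wasserstein loss, and the main problem left open is a nonparametric Bernstein–von Mises (BvM) theorem. Such a theorem is needed to interpret credible sets and to choose the learning rate. We prove one for the Dirichlet process prior with the quadratic Wasserstein loss.

### 1.1 The Wasserstein Gibbs posterior measure

Let $X_1,X_2,\dots$ take values in $K=[0,1]^d$, with empirical measures $\mathbb P_t\to\mu$. Let $\mathrm{DP}_\alpha$ be the Dirichlet process with finite base measure $\alpha(dy)=e^{V(y)}dy$ on $K$, where $V$ is smooth. For deterministic learning rates $\beta_t$ with $s_t:=t\beta_t\to\infty$, set
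$$
\Pi_t(dP\mid X_1^t)\propto\exp\Big(-\frac{s_t}{2}W_2^2(\mathbb P_t,P)\Big)\,\mathrm{DP}_\alpha(dP).\tag{1.1}
$$
The loss is nonadditive, the hypotheses have no common dominating measure, and the posterior is not conjugate.

### 1.2 The Bernstein–von Mises problem

In Otto's formal calculus [23], $W_2$ near $\mu$ is the norm dual to $f\mapsto(\int|\nabla f|^2d\mu)^{1/2}$. This suggests the following statement.

**Conjecture 1.1.** *Under (1.1), $\sqrt{s_t}(P-\mathbb P_t)$ converges in law to the centred Gaussian field whose variance at $f$ is $\int|\nabla f|^2d\mu$.*

The formal argument ignores that posterior draws are atomic. If $\mu$ has a density, the exponent in (1.1) is dominated by a quantization error which grows like a power of $s_t$. The quadratic term responsible for the Gaussian is only of order one. We show that the conjecture is true below dimension two, and that its centring is wrong from dimension two onwards.

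### 1.3 Contributions

Theorem 3.1 proves the conjecture for data of dimension less than two. Theorem 3.2 identifies the bias in every dimension $d\ge2$ and proves the corrected BvM theorem in the plane. Theorem 3.3 gives Gaussian fluctuations in all dimensions for generic ground costs and base measures, with no regularity assumption on $\mu$. All three come with total variation rates for linear functionals. Corollary 3.4 determines the resulting frequentist coverage. To our knowledge, these are the first nonparametric BvM theorems for an optimal transport loss.

### 1.4 Outline of the paper

Sections 2 and 3 give the assumptions and results. Sections 4–6 discuss earlier work, the method and open questions. The proofs occupy Parts I–III.

## 2 Notation, and standing assumptions

### 2.1 General definitions

Write $Pf=\int f\,dP$ and $[k]=(1+|k|^2)^{1/2}$. Put $p=4d+9$. Test functions belong to $C_b^\infty(\mathbb R^d)$, and $\|f\|$ is the $C^p$ norm.

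The functions $e_k(x)=\cos(k\cdot x)+\sin(k\cdot x)$ form a real orthonormal basis on a torus of period $2\pi$ with normalised measure. We regard $K$ as a subset of the $d$-dimensional torus, and measures on $K$ as elements of the negative Sobolev space $\mathbb H$ with
$$
\|Q\|_{\mathbb H}^2=\sum_{k\in\mathbb Z^d}[k]^{-2(5d+10)}(Qe_k)^2 .
$$
For a centring $Q\in\mathbb H$, let $\mathcal L_t(Q)$ be the posterior law of $\sqrt{s_t}(P-Q)$. Convergence of such laws is weak convergence on $\mathbb H$, metrised by the bounded Lipschitz distance. The posterior mean is $\bar P_t$.

### 2.2 Ground costs and the limiting field

For a symmetric matrix function $A(x,y)$, define
$$
c_A(x,y)=\tfrac12(y-x)^\top A(x,y)(y-x),\qquad \mathcal W_A(\nu,P)=\min_\pi\int c_A\,d\pi ,
$$
where $\pi$ ranges over couplings of $\nu$ and $P$. The Gibbs posterior with *geometry* $(A,V)$ is (1.1) with $\mathcal W_A$ in place of $\frac12W_2^2=\mathcal W_I$. We assume $A\succeq I/2$ and a fixed bound on the $C^p$ norms of $A$ on $\mathbb R^{2d}$ and $V$ on $\mathbb R^d$. With $a(x)=A(x,x)$, put
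$$
\mathcal E^a_\nu(f)=\int\nabla f^\top a^{-1}\nabla f\,d\nu .
$$
Let $\mathcal N_\mu^a$ be the centred Gaussian measure on $\mathbb H$ with variance $\mathcal E_\mu^a$. The superscript is omitted when $A=I$.

### 2.3 The observables

We assume the following throughout.

**(H1)** The observables lie in a compact set $K_0\subset(0,1)^d$, and $\mathbb P_t\to\mu$ weakly, almost surely.

**(H2)** For some $d_0\in[0,d]$ and all $h\in(0,1]$, the set $K_0$ is covered by $Ch^{-d_0}$ balls of radius $h$.

Every stationary ergodic process in $K_0$ satisfies (H1), and (H2) always holds with $d_0=d$. Set
$$
\epsilon_t=(\log s_t/s_t)^{1/(d_0+2)} .
$$
The next hypothesis is used only for Theorem 3.2 and its consequences.

**(H3)** $K_0$ is convex with nonempty interior, so $d_0=d$. The measure $\mu$ has a density $\rho$ which is Lipschitz and positive on $K_0$. Almost surely, $W_2(\mathbb P_t,\mu)\le\epsilon_t/\log^2s_t$ for all large $t$.

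*Remark 2.1.* For i.i.d. samples from such a density with $d\ge2$, Theorem 1.1 of [8] gives $W_\infty(\mathbb P_t,\mu)=O(t^{-1/d}\log t)$ almost surely. Hence the last condition holds whenever $s_t=O(t^b)$ with $b<1+2/d$. This includes every bounded learning rate.

## 3 Main results

### 3.1 Below the critical dimension

**Theorem 3.1.** *Let $d_0<2$. Almost surely, the posterior (1.1) satisfies*
$$
\mathcal L_t(\mathbb P_t)\to\mathcal N_\mu .
$$
*If $\mathcal E_\mu(f)>0$, the posterior law of $\sqrt{s_t}(P-\mathbb P_t)f$ is within $O(\sqrt{s_t}\,\epsilon_t^2)$ of $\mathcal N(0,\mathcal E_{\mathbb P_t}(f))$ in total variation.*

The ambient dimension is arbitrary, and no mixing rate is needed.

### 3.2 The bias, and the critical dimension

Under (H3), let $\mu^\star$ be the probability measure with density proportional to $\rho^{d/(d+2)}$, and define
$$
q_t=\int W_2^2(\mathbb P_t,P)\,\Pi_t(dP\mid X_1^t),\qquad \hat P_t=\mathbb P_t-\frac{q_t}{2d}\,\Delta\mu^\star .
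$$
Here $(\Delta\mu^\star)f=\mu^\star(\Delta f)$.

**Theorem 3.2.** *Let $d\ge2$ and assume (H3). The following hold almost surely for the posterior (1.1).*

*(i) We have $q_t\asymp\epsilon_t^2$. For all large $t$ and all $f$,*
$$
\big\|(P-\hat P_t)f\big\|_{L^2(\Pi_t)}\le C\|f\|\Big(s_t^{-1/2}+\frac{\epsilon_t^2}{\log s_t}\Big)=\|f\|\,o(q_t).
$$
*In particular, Conjecture 1.1 fails.*

*(ii) If $d=2$, then*
$$
\mathcal L_t(\hat P_t)\to\mathcal N_\mu .
$$
*If also $\mathcal E_\mu(f)>0$, the posterior law of $\sqrt{s_t}(P-\hat P_t)f$ is within $O((\log s_t)^{-1/2})$ of $\mathcal N(0,\mathcal E_{\mathbb P_t}(f))$ in total variation.*

In the plane, the shift is of order $\sqrt{\log s_t}$ posterior standard deviations. For constant $\rho$, the limit in the interior of $K_0$ is a multiple of the Laplacian of the Gaussian free field.

### 3.3 Generic geometries in every dimension

Let $n=6d+10$. Under a probability measure $\mathbf Q$, independent of the observables, let the scalars $\lambda_k$ and the upper triangular entries of the symmetric matrices $\Lambda_k$ be independent and uniform on $[-1,1]$. Define
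$$
A^\delta=I+\delta\sum_{k\in\mathbb Z^{2d}}[k]^{-n}\Lambda_ke_k,\qquad V^\delta=V+\delta\sum_{k\in\mathbb Z^{d}}[k]^{-n}\lambda_ke_k .\tag{3.1}
$$
Both series converge in $C^p$ with deterministic bounds. Fix $\delta_0\in(0,1]$ so that $A^\delta\succeq I/2$ for $0<\delta\le\delta_0$.

**Theorem 3.3.** *Let $d$ and $\mu$ be arbitrary, and use the geometry $(A^{\delta_t},V^{\delta_t})$ at time $t$, where $0<\delta_t\le\delta_0$. The following hold for almost every data sequence.*

*(i) If $\delta_t\to0$ and $\epsilon_t^2/\delta_t\to0$, then $\mathcal L_t(\bar P_t)\to\mathcal N_\mu$ in $\mathbf Q$-probability.*

*(ii) If $\delta_t\equiv\delta$, then $\mathcal L_t(\bar P_t)\to\mathcal N^a_\mu$ in $\mathbf Q$-probability. If also $s_t\ge t^b$ eventually for some $b>0$, then for $\mathbf Q$-almost every geometry the convergence holds along a set of times of density one.*

*In both cases, if $\mathcal E_\mu(f)>0$, the total variation distance between the posterior law of $\sqrt{s_t}(P-\bar P_t)f$ and $\mathcal N(0,\mathcal E^a_{\mathbb P_t}(f))$ has $\mathbf Q$-mean $O(\epsilon_t/\sqrt{\delta_t})$.*

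The genericity concerns only objects chosen by the statistician. No data distribution is excluded.

### 3.4 Calibration of the learning rate

Fix $z>0$. Let $I_t(f)$ be the equal-tailed credible interval for $Pf$ of level $\Pr(|\mathcal N(0,1)|\le z)$.

**Corollary 3.4.** *Suppose that $\sqrt t(\mathbb P_t-\mu)f\to\mathcal N(0,\varsigma^2)$ in law, with $\varsigma>0$.*

*(i) In the setting of Theorem 3.1 with $\beta_t\equiv\beta$,*
$$
\Pr\big(\mu f\in I_t(f)\big)\to\Pr\Big(|\mathcal N(0,1)|\le z\sqrt{\mathcal E_\mu(f)/(\beta\varsigma^2)}\Big).
$$
*For i.i.d. data, the limit is at least the nominal level for every such $f$ if and only if*
$$
\beta\le\operatorname{gap}(\mu):=\inf_{\operatorname{Var}_\mu f>0}\frac{\int|\nabla f|^2d\mu}{\operatorname{Var}_\mu f}.
$$
*The same holds for the translated interval $I_t(f)+(\mathbb P_t-\bar P_t)f$ in the settings of Theorems 3.2(ii) and 3.3(i).*

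*(ii) In the setting of Theorem 3.2, if $\mu^\star(\Delta f)\ne0$, then $\Pr(\mu f\in I_t(f))\to0$.*

Part (ii) always covers $f(x)=|x|^2$ when its sampling limit is nondegenerate. Thus for $d\ge2$, no learning rate allowed by (H3) calibrates the credible interval for the second moment.

### 3.5 Illustrative example: the even process

Let $(\xi_i)$ be any ergodic binary process, such as the non-Markovian even process considered in [17]. Put $X_i=\frac14+\sum_{k\ge0}3^{-k-1}\xi_{i+k}$. Then $\mu$ encodes the whole law of the process, and (H2) holds with $d_0=\log2/\log3$. Theorem 3.1 therefore gives an almost sure BvM theorem for this law.

## 4 Related work, and why earlier methods do not apply

### 4.1 Comparing results for posterior measures

The closest result is the contraction theorem of [17] for the Dirichlet process with the loss $W_1$, which gives no limit law. The BvM theorems for Gibbs posteriors in [6, 16, 18] are finite dimensional and rest on a local quadratic expansion of the loss. As explained in Section 1.2, the remainder in that expansion diverges here.

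We formulate convergence in a weak norm following Castillo and Nickl [4, 5], whose proofs use the likelihood. For the conjugate Dirichlet process posterior, Lo [15] obtained a Brownian bridge limit, which differs from ours. Stein's method has recently been applied to semiparametric BvM theorems by Rosa [25].

### 4.2 Comparing methods to statistical mechanics

Our approach is modelled on central limit theorems for log-gases and Coulomb gases. Johansson [12] used loop equations for this purpose, and Lambert, Ledoux and Webb [13] used Stein's method. In the plane, Leblé and Serfaty [14] and Bauerschmidt, Bourgade, Nikula and Yau [1] control the error terms through free energy expansions. Serfaty [26] treats higher dimensions conditionally on the absence of a phase transition and on a sufficiently accurate expansion. These theorems concern a fixed number of particles with a pair interaction. In (1.1), the interaction is the value of a transport problem, and the weights and effective number of particles are random.

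Several other ingredients have known origins. Integration by parts for the Dirichlet process along vector fields was developed by Dello Schiavo [7]. Obtaining concentration from convexity and a small random perturbation is a device from spin glass theory [9, 24]. The density $\rho^{d/(d+2)}$ is the point density of optimal quantizers [10].

## 5 Main ideas, and an outline of the proofs

We move the heavy atoms of $P$ along $\nabla f$ and integrate by parts. The derivative of the loss is $(P-\mathbb P_t)f$ plus a term quadratic in the transport displacements, which we call the *stress*. This gives Stein's equation with an error $H_f$, consisting of the stress and a Jacobian term. The BvM theorem follows once $\operatorname{sd}(H_f)=o(\sqrt{s_t})$.

The size of $H_f$ is at most of order $s_t\epsilon_t^2$, which suffices when $d_0<2$. Otherwise cancellation is needed. The stress is the derivative of the free energy with respect to the cost, and the Jacobian term plays the same role for the base measure. Convexity then bounds their variances on average over geometries, which proves Theorem 3.3.

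For the fixed geometry, we cut $K_0$ into cells which are all rescalings of one reference problem. This determines the free energy to relative accuracy $(\log s_t)^{-2}$, and the stress to relative accuracy $(\log s_t)^{-1}$. In the plane $s_t\epsilon_t^2=\sqrt{s_t\log s_t}$, so this gain is enough.

## 6 Discussion and open questions

For $d\ge3$ and the unperturbed posterior, we identify the bias but do not prove Gaussian fluctuations around the mean. We do not know whether the perturbation in Theorem 3.3 can be removed. Our argument also needs a locally quadratic ground cost, so it does not cover the loss $W_1$ used in [17]. The smoothness indices have not been optimised.

In the proofs we fix a large $s$ and a probability measure $\nu$ on $K_0$, standing for $s_t$ and $\mathbb P_t$. We write
$$
L=\log s,\qquad \epsilon=(L/s)^{1/(d_0+2)},\qquad M=s\epsilon^2=\epsilon^{-d_0}L,\qquad Z(\nu,A)=\int e^{-s\mathcal W_A(\nu,P)}\,\mathrm{DP}_\alpha(dP).
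$$
The symbols $\langle\cdot\rangle$, $\operatorname{Var}$, $\operatorname{sd}$ and $\|\cdot\|_2$ refer to the posterior, and $\bar P=\langle P\rangle$. Positive constants $c,C$ may depend on $d$, $K_0$, $\rho$ and the bounds in Section 2, but not on $s$, $\nu$, $f$ or $\delta$.

# Part I. Properties of the Gibbs posterior measure

## 7 Some elementary properties

In Lemmas 7.1–7.3, $U\subseteq K$ is a cube of side at least $1/2$. The measure $\gamma$ on $U$ has density at least $1/s$ and total mass $|\gamma|\le C$.

### 7.1 Small balls

The first estimate is of the type in [20] and [17].

**Lemma 7.1.** *(a) Let $m$ be a Dirichlet vector with $J\le s^C$ parameters, each at least $s^{-C}$, with sum at most $C$. For every probability vector $\bar m$,*
$$
\Pr(\|m-\bar m\|_1\le1/s)\ge e^{-C'JL}.
$$

*(b) Let $s^{-1/2}\le h\le1$, and let $\nu'$ be a probability measure on $U$ whose support is covered by $J$ balls of radius $h$. Then*
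$$
\mathrm{DP}_\gamma\big(W_2^2(\nu',P)\le2dh^2\big)\ge e^{-CJL}.
$$

*Proof.* (a) Write $m_j=g_j/\sum_ig_i$ with independent gamma variables, and put $u=1/(4Js)$. Each $g_j$ has density at least $s^{-C''}$ on $[u,2]$. With probability at least $e^{-C'JL}$ we therefore have $g_j\in[\bar m_j+u,\bar m_j+2u]$ for all $j$. On this event $\|m-\bar m\|_1\le4Ju$.

(b) Partition $U$ into congruent cubes of side between $h/3$ and $h$. At most $CJ$ are charged by $\nu'$. Merge the others and apply (a) to the masses of the cells. Coupling within cells as far as possible gives $W_2^2\le dh^2+d/s$. ∎

### 7.2 The effective number of atoms

By Sethuraman's representation [27], a draw from $\mathrm{DP}_\gamma$ is
$$
P=\sum_{k\ge1}w_k\delta_{Y_k},\qquad w_k=e^{-T_{k-1}}-e^{-T_k}.
$$
Here $T_0=0$, $(T_k)_{k\ge1}$ is a Poisson process of rate $|\gamma|$, and the $Y_k$ are independent of it and i.i.d. with law $\gamma/|\gamma|$. We define all posteriors on the space of these variables.

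Following [19], let $N=\min\{k:T_k>2L\}$. Then $\sum_{k>N}w_k\le s^{-2}$, and under the prior $N-1$ is Poisson with mean $2|\gamma|L$. Let $P^\circ$ be obtained by moving the mass of all later atoms to $Y_N$.

We will use the following consequence of Markov's inequality: for $b\ge0$,
$$
\langle e^X\rangle\le e^b\quad\Longrightarrow\quad\|X_+\|_2\le b+\sqrt2 .\tag{7.1}
$$

**Lemma 7.2.** *Let $G(P)\ge0$ satisfy $\int e^{-G}d\mathrm{DP}_\gamma\ge e^{-M'}$, where $M'\ge L$. Under the posterior proportional to $e^{-G}\mathrm{DP}_\gamma$, we have $\|G\|_2+\|N\|_2\le CM'$. If $M'\ge s^{1/4}$, then $\|N\|_2\le CM'/L$.*

*Proof.* We have $\langle e^G\rangle\le e^{M'}$ and
$$
\log\langle e^{uN}\rangle\le M'+u+2|\gamma|L(e^u-1).
$$
Apply (7.1), taking $u=1$ for the first claim and $u=L/8$ for the second. ∎

Lemma 7.1(b) with $h=\epsilon$, followed by Lemma 7.2, gives
$$
-\log Z(\nu,A)\le CM,\qquad \|sW_2^2(\nu,P)\|_2+\|N\|_2\le CM .\tag{7.2}
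$$
If $d_0=d$, then $M\ge s^{1/3}$, so also
$$
\|N\|_2\le CM/L.\tag{7.3}
$$
These bounds need only $I/2\preceq A\preceq CI$.

### 7.3 Perturbing the geometry

For a bounded function $\phi$, put $\Sigma_\phi=\sum_{k\le N}\phi(Y_k)$.

**Lemma 7.3.** *Suppose $|G(P)-G(P')|\le Cs\|P-P'\|_{\mathrm{TV}}$. Let $|\phi|\le2$ and $\gamma_u=e^{u\phi}\gamma$. Suppose the hypotheses of Lemma 7.2 hold for every $\gamma_u$ with $u$ in an interval $\mathcal I$. Write $Z_u=\int e^{-G}d\mathrm{DP}_{\gamma_u}$. Then*
$$
\int_{\mathcal I}\operatorname{Var}_u(\Sigma_\phi)\,du\le CM' .
$$
*If $M'\ge s^{1/4}$, then $|\log Z_u-\log Z_{u'}|\le C|u-u'|M'/L+C/s$ on $\mathcal I$.*

*Proof.* Replacing $G(P)$ by $G(P^\circ)$ changes partition functions and posterior densities, and hence variances, by factors $e^{O(1/s)}$. We make this replacement.

Both $P^\circ$ and $\Sigma_\phi$ are functions of $(N,T_1,\dots,T_{N-1},Y_1,\dots,Y_N)$. Under the prior, this vector has density
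$$
|\gamma_u|^{-1}e^{-2L|\gamma_u|}e^{u\Sigma_\phi}
$$
with respect to a measure that does not depend on $u$. Consequently
$$
\partial_u\langle\Sigma_\phi\rangle_u=\operatorname{Var}_u(\Sigma_\phi),\qquad \partial_u\log Z_u=\langle\Sigma_\phi\rangle_u+O(L).
$$
Integrate, using $|\Sigma_\phi|\le2N$ and Lemma 7.2. ∎

The function $G=s\mathcal W_A(\nu,\cdot)$ satisfies the total variation condition, as one sees by gluing a plan to a maximal coupling of $P$ and $P'$.

The sets of optimal plans are compact and have closed graph in $(\nu,P,A)$, so we may fix a Borel selection $\pi$. For a symmetric matrix function $B$, define the stress
$$
R_B=s\int c_B\,d\pi .
$$
Since $\pi$ is a competitor for the cost $c_{A+uB}$, we have $s\mathcal W_{A+uB}\le s\mathcal W_A+uR_B$. Therefore, for $u$ of either sign,
$$
\langle e^{-uR_B}\rangle\le Z(\nu,A+uB)/Z(\nu,A).\tag{7.4}
$$

## 8 A Stein identity

**Proposition 8.1.** *For every test function $f$ there are periodic functions $B_f$ and $\psi_f$, with $C^{p-3}$ norms at most $C\|f\|$, and random variables*
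$$
H_f=R_{B_f}-\Sigma_{\psi_f}+O(\|f\|/s),\qquad \Gamma_f\ \text{ with }\ \big\langle|\Gamma_f-\mathcal E_\nu^a(f)|\big\rangle\le C\epsilon\|f\|^2,
$$
*such that*
$$
(\bar P-\nu)f=-\langle H_f\rangle/s.\tag{8.1}
$$
*Moreover, for $F=\sqrt s(P-\bar P)f$ and every $\varphi\in C^1(\mathbb R)$,*
$$
\langle F\varphi(F)\rangle=\langle\Gamma_f\varphi'(F)\rangle-s^{-1/2}\big\langle(H_f-\langle H_f\rangle)\varphi(F)\big\rangle.\tag{8.2}
$$
*If $A=I$, then $B_f(x,x)=\nabla^2f(x)$ on $K_0$.*

*Proof.* Choose $\chi_0,\chi\in C_c^\infty((0,1)^d)$ with $\chi_0=1$ near $K_0$ and $\chi=1$ near the support of $\chi_0$. Put
$$
\xi=\chi a^{-1}\nabla f,\qquad \psi_f=\operatorname{div}\xi+\xi\cdot\nabla V,\qquad r(x,y)=\chi_0(x)\big(\xi(y)\cdot\nabla_yc_A(x,y)-f(y)+f(x)\big).
$$
On the diagonal, $r=0$ and $\nabla_yr=\chi_0(a\xi-\nabla f)=0$. Taylor's formula gives $r=c_{B_f}$, where
$$
B_f(x,y)=2\int_0^1(1-u)\,(\nabla_y^2r)(x,x+u(y-x))\,du .
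$$
Multiplying by fixed cutoffs and periodising makes $B_f$ and $\psi_f$ periodic without changing them on $K^2$ and $K$. The norm bounds and the last assertion follow from these formulas.

Condition on all the $T_k$ and on $(Y_k)_{k>N}$. The posterior density of $y=(Y_1,\dots,Y_N)$ is then proportional to $e^{-s\mathcal W(y)}\prod_ke^{V(y_k)}$, where $\mathcal W(y)=\mathcal W_A(\nu,P)$ is Lipschitz in $y$.

The atoms are almost surely distinct, so $\pi=\sum_k\nu_k\otimes\delta_{Y_k}$. Freezing the $\nu_k$ gives a smooth upper bound for $\mathcal W$ which touches it at $y$. Hence, almost everywhere,
$$
\nabla_{y_k}\mathcal W=\int\nabla_yc_A(x,y_k)\,\nu_k(dx).
$$
The atoms with $k>N$ have total mass at most $s^{-2}$, so
$$
s\sum_{k\le N}\xi(y_k)\cdot\nabla_{y_k}\mathcal W=s(P-\nu)f+R_{B_f}+O(\|f\|/s).
$$
Define $H_f$ as the left side minus $s(P-\nu)f+\Sigma_{\psi_f}$, and set
$$
\Gamma_f=\sum_{k\le N}w_k(\xi\cdot\nabla f)(Y_k).
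$$
Since $\nu(\xi\cdot\nabla f)=\mathcal E^a_\nu(f)$, we have $|\Gamma_f-\mathcal E_\nu^a(f)|\le C\|f\|^2(W_2(\nu,P)+s^{-2})$. The stated bound follows from (7.2).

Integrate by parts along $(\xi(y_1),\dots,\xi(y_N))$. There is no boundary term, because $\xi$ vanishes near $\partial K$. Removing the conditioning yields
$$
\sqrt s\,\langle\Gamma_f\varphi'(F)\rangle=\big\langle(s(P-\nu)f+H_f)\varphi(F)\big\rangle .
$$
Taking $\varphi=1$ gives (8.1). Substituting (8.1) back gives (8.2). ∎

Define
$$
\eta=\sup_{\|f\|\le1}s^{-1/2}\operatorname{sd}(H_f).
$$

**Proposition 8.2.** *With $v=\mathcal E^a_\nu(f)$,*
$$
\|F\|_2\le\sqrt v+(C\sqrt\epsilon+\eta)\|f\|.\tag{8.3}
$$
*If $v>0$, then*
$$
d_{\mathrm{TV}}\big(F,\mathcal N(0,v)\big)\le C\epsilon\|f\|^2/v+C\eta\|f\|/\sqrt v .\tag{8.4}
$$
*Along any sequence with $s\to\infty$, $\nu\to\mu$, $a\to a_\infty$ uniformly and $\eta\to0$, the law of $\sqrt s(P-\bar P)$ converges to $\mathcal N_\mu^{a_\infty}$.*

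*Proof.* Taking $\varphi(x)=x$ in (8.2) gives $\|F\|_2^2\le v+C\epsilon\|f\|^2+\eta\|f\|\|F\|_2$, which implies (8.3).

By Stein's lemma [22, Theorem 3.3.1], for every continuous $g:\mathbb R\to[0,1]$ there is $\varphi\in C^1$ with
$$
\varphi'(x)-x\varphi(x)=g(x)-\int g\,d\mathcal N(0,1),\qquad|\varphi|\le2,\quad|\varphi'|\le2 .
$$
Applying (8.2) to $\varphi(\cdot/\sqrt v)$ proves (8.4).

Along the given sequence, apply (8.4) to trigonometric polynomials, or (8.3) if the limiting variance is zero. The Cramér–Wold device gives convergence of every finite set of Fourier coefficients. Since $\|e_k\|\le C[k]^p$, (8.3) bounds the expected squared $\mathbb H$ norm of the frequencies $|k|>k_0$ by
$$
C\sum_{|k|>k_0}[k]^{-2d-2}.
$$
This tends to zero as $k_0\to\infty$, uniformly along the sequence. Convergence in $\mathbb H$ follows. ∎

*Remark 8.1 (change of centring).* Suppose $\sqrt s|(\bar P-Q)f|\le\eta'\|f\|$ for all $f$. Centring at $Q$ then shifts the field by at most $C\eta'$ in $\mathbb H$, and adds at most $\eta'\|f\|/\sqrt v$ to (8.4).

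# Part II. Analysis of the normalisation

Throughout this part, $K_0$ and $\mu$ are as in (H3), and $W_2(\nu,\mu)\le\epsilon/L^2$.

## 9 An expansion of the free energy

**Proposition 9.1.** *There are functions $\kappa_s:\mathbb R\to[0,\infty)$, depending only on $s$ and $d$, such that for $u,u'$ in any fixed bounded set,*
$$
\kappa_s(u)\le CM,\qquad|\kappa_s(u)-\kappa_s(u')|\le C|u-u'|M/L+1 .\tag{9.1}
$$
*Uniformly over $A\succeq I/2$ with bounded $C^1$ norm,*
$$
-\log Z(\nu,A)=\int_{K_0}\theta\,\kappa_s(V-\log\theta)\,dx+O(M/L^2),\qquad\theta=(\rho^d\det a)^{1/(d+2)} .\tag{9.2}
$$

*Proof.* Put
$$
\tau=L^{-6},\qquad\ell=\tau^2,\qquad S=s\ell^{d+2},\qquad\omega=1-5d\tau .
$$
Any fixed positive power of $\epsilon$ is eventually smaller than any fixed power of $\tau$. In Steps 1–5 we take $\nu=\mu$.

**Step 1. A reference problem.** Let $U=[\tau,1-\tau]^d$ and $U'=[2\tau,1-2\tau]^d$, so that $|U'|\ge\omega+\tau$. For a probability measure $P$ on $U$, define
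$$
D(P)=\min\Big\{\tfrac12\int|x-y|^2d\pi:\ \pi_1\le\mathrm{Leb}|_K,\ \pi_2=\omega P\Big\},
$$
where $\pi_1,\pi_2$ are the marginals of the positive measure $\pi$. By gluing, $D$ is $C$-Lipschitz in total variation. Let
$$
\zeta(S',\gamma)=-\log\int e^{-S'D}\,d\mathrm{DP}_\gamma .
$$
We consider $S'\in[S/2,2S]$ and measures $\gamma$ on $U$ with density between $c\ell^d$ and $C\ell^d$.

Since $\omega\le|U|$, we have $D(P)\le\frac12W_2^2(\mathrm{Unif}(U),P)$. Lemma 7.1(b) with $h=\epsilon/\ell$ gives
$$
0\le\zeta(S',\gamma)\le C(Sh^2+h^{-d}L)\le C\ell^dM .
$$
The function $S'\mapsto\zeta(S',\gamma)$ is increasing, concave and zero at zero, which controls its dependence on $S'$. As $\ell^dM\ge s^{1/4}$, Lemma 7.3 controls its dependence on $\gamma$. Together these give
$$
|\zeta(S',\gamma')-\zeta(S,\gamma)|\le C\ell^dM\Big(\Big|\frac{S'}S-1\Big|+\frac1L\Big\|\log\frac{d\gamma'}{d\gamma}\Big\|_\infty\Big)+\frac Cs.\tag{9.3}
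$$
Thus $\kappa_s(u):=\ell^{-d}\zeta(S,\ell^de^u\mathrm{Leb}|_U)$ satisfies (9.1).

**Step 2. Cells adapted to the geometry.** Consider the cubes of a grid of mesh $\tau$ that lie in $K_0$. For such a cube with centre $z$, choose $\ell_z\asymp\ell$ so that the parallelepiped $\ell_za(z)^{-1/2}K$ has volume $\ell^d/\theta(z)$. By the definition of $\theta$,
$$
\rho(z)\,\frac{\ell^d}{\theta(z)}\,\ell_z^2=\ell^{d+2}.\tag{9.4}
$$
Tile space by translates of this parallelepiped, and keep those lying in the cube. Doing this for every cube yields cells $Q_1,\dots,Q_J$ with disjoint interiors, where $J\le C\ell^{-d}$. They cover $K_0$ up to volume $C(\tau+\ell/\tau)\le C'\tau$. Let $z_j$ be the centre associated with $Q_j$.

Pull $\mu(\cdot\mid Q_j)$ back to $K$ by the affine map defining $Q_j$. The resulting density is $1+O(\ell)$ in Lipschitz norm. Consider the Knothe–Rosenblatt map, whose $i$th coordinate is the conditional distribution function of $x_i$ given $x_1,\dots,x_{i-1}$. It is a homeomorphism of $K$ sending this density to Lebesgue measure. Its formula shows that it differs from the identity by a $C\ell$-Lipschitz map.

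Composing its inverse with the affine map gives $\Phi_j:K\to Q_j$, which pushes Lebesgue measure to $\mu(\cdot\mid Q_j)$. By (9.4), and since $A$ and $\rho$ are Lipschitz,
$$
s\mu(Q_j)\,c_A(\Phi_jx,\Phi_jy)=(1+O(\tau))\,\tfrac S2|x-y|^2 .\tag{9.5}
$$
Let $U_j=\Phi_j(U)$ and $U_j'=\Phi_j(U')$. Then
$$
\operatorname{dist}(U_j,Q_j^c)\ge c\tau\ell,\qquad\operatorname{dist}(U_j',U_j^c)\ge c\tau\ell .\tag{9.6}
$$
The pullback $\gamma_j$ of $\alpha|_{U_j}$ has density
$$
\mu(Q_j)\,(e^V/\rho)\circ\Phi_j=(1+O(\tau))\,\ell^de^{V(z_j)}/\theta(z_j).\tag{9.7}
$$

**Step 3. An upper bound on $Z$.** By (7.2), the event $\{s\mathcal W_A(\mu,P)\le C_1M\}$ contributes at least half of $Z$ when $C_1$ is large. Fix $P$ in this event and an optimal plan $\pi$. Then $\int|x-y|^2d\pi\le C\epsilon^2$.

We first prove a displacement bound of the type in [3]:
$$
|x_0-y_0|\le C\epsilon^{2/(d+2)}\quad\text{if }(x_0,y_0)\in\operatorname{supp}\pi\text{ and }y_0\in K_0.\tag{9.8}
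$$
Put $h=C_2\epsilon^{2/(d+2)}$. Every ball of radius $h$ centred in $K_0$ has $\mu$-mass at least $ch^d$. For large $C_2$, Markov's inequality shows that it contains a point $x$ with $(x,y)\in\operatorname{supp}\pi$ and $|x-y|\le h$.

Divide the segment from $x_0$ to $y_0$ into pieces of length at most $h$, using $k\le|x_0-y_0|/h$ interior points. Choose such a pair $(x_i,y_i)$ near each point, and put $y_{k+1}=y_0$. The support of an optimal plan for a continuous cost is cyclically monotone [28, Chapter 5]. Hence
$$
\tfrac14|x_0-y_0|^2\le\sum_{i=0}^kc_A(x_i,y_i)\le\sum_{i=0}^kc_A(x_i,y_{i+1})\le C\big(|x_0-y_0|h+h^2\big),
$$
which proves (9.8).

By (9.6) and (9.8), all mass arriving in $U_j$ comes from $Q_j$. The mass sent from $U_j'$ to $U_j^c$ is at most $C\epsilon^2/(\tau\ell)^2\le\tau\mu(Q_j)$. Therefore $P(U_j)\ge\omega\mu(Q_j)$.

Let $P_j$ be the pullback of $P(\cdot\mid U_j)$. Restrict $\pi$ to $Q_j\times U_j$, multiply by $\omega/P(U_j)\le1/\mu(Q_j)$, and pull back by $\Phi_j\times\Phi_j$. The result is a competitor for $D(P_j)$. By (9.5),
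$$
s\mathcal W_A(\mu,P)\ge(1-C\tau)S\sum_jD(P_j).
$$
Under the prior, the $P_j$ are independent with laws $\mathrm{DP}_{\gamma_j}$. It follows that
$$
-\log Z(\mu,A)\ge\sum_j\zeta\big((1-C\tau)S,\gamma_j\big)-\log2 .\tag{9.9}
$$

**Step 4. A lower bound on $Z$.** Write $\alpha=\alpha_0+(1-\tau)\sum_j\alpha|_{U_j}$, so that $\alpha_0\ge\tau\alpha$. Superposition of independent gamma processes represents a prior draw as
$$
P=m_0P_0+\sum_{j\ge1}m_j(\Phi_j)_\#P_j .
$$
Here $m$ is a Dirichlet vector to which Lemma 7.1(a) applies, $P_0\sim\mathrm{DP}_{\alpha_0}$, and $P_j\sim\mathrm{DP}_{(1-\tau)\gamma_j}$ for $j\ge1$. All of these are independent.

Put $\bar m_j=\omega\mu(Q_j)$ for $j\ge1$, and $\bar m_0=1-\sum_{j\ge1}\bar m_j\in(0,C\tau]$. Condition on $(P_j)_{j\ge1}$. Push a minimiser for $D(P_j)$ forward by $\Phi_j\times\Phi_j$ and multiply it by $\mu(Q_j)$. This couples a submeasure of $\mu|_{Q_j}$ to $\bar m_j(\Phi_j)_\#P_j$. The part of $\mu$ left unused by these plans is $\bar m_0\mu_0$ for some probability measure $\mu_0$.

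Take $h=\epsilon L^2$. By Lemma 7.1, with conditional probability at least
$$
e^{-C(J+h^{-d})L}\ge e^{-C'M/L^2},
$$
we have both $\|m-\bar m\|_1\le1/s$ and $W_2^2(\mu_0,P_0)\le2dh^2$. On this event, (9.5) gives
$$
s\mathcal W_A(\mu,P)\le(1+C\tau)S\sum_{j\ge1}D(P_j)+Cs\tau h^2+C.
$$
Since $s\tau h^2=M/L^2$, integrating over the $P_j$ yields
$$
-\log Z(\mu,A)\le\sum_j\zeta\big((1+C\tau)S,(1-\tau)\gamma_j\big)+CM/L^2 .\tag{9.10}
$$

**Step 5. Summation.** By (9.3) and (9.7), the $j$th summand in both (9.9) and (9.10) is
$$
\ell^d\kappa_s\big(V(z_j)-\log\theta(z_j)\big)+O(\tau\ell^dM)=\int_{Q_j}\theta\,\kappa_s(V-\log\theta)\,dx+O(\tau\ell^dM).
$$
The equality uses (9.1) and $|Q_j|=\ell^d/\theta(z_j)$. These errors and the uncovered part of $K_0$ contribute $O(\tau M)$ in total. This proves (9.2) for $\nu=\mu$.

**Step 6. Replacing $\mu$ by $\nu$.** On $K$ we have
$$
|c_A(x',y)-c_A(x,y)|\le C|x-x'|(|x-y|+|x-x'|).
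$$
Hence $c_A(x',y)\le(1+L^{-2})c_A(x,y)+CL^2|x-x'|^2$. Gluing plans gives
$$
s\mathcal W_A(\nu,P)\le(1+L^{-2})\,s\mathcal W_A(\mu,P)+CM/L^2 .
$$
By Jensen's inequality,
$$
-\log Z(\nu,A)\le-(1+L^{-2})\log Z(\mu,A)+CM/L^2.
$$
The same holds with $\mu$ and $\nu$ exchanged, and (7.2) completes the proof. ∎

## 10 Concentration of the stress

Put $\kappa=\kappa_s(0)$ and $\theta_0=\rho^{d/(d+2)}$.

**Proposition 10.1.** *We have $\kappa\asymp M$. For the posterior with $A=I$ and every symmetric $B\in C^1$,*
$$
\Big\|R_B-\frac{\kappa}{d+2}\int_{K_0}\theta_0(x)\operatorname{tr}B(x,x)\,dx\Big\|_2\le C\|B\|_{C^1}\frac ML .
$$

*Proof.* Let $k=\lceil\epsilon^{-d}\rceil$. Since $\rho$ is bounded, any $k$ balls of radius $c\epsilon$ carry at most half of $\mu$. Thus $sW_2^2(\mu,P)\ge cM$ on $\{N\le k\}$. The prior probability of $\{N>k\}$ is at most $(2e|\alpha|L/k)^k\le e^{-cM}$. Hence $-\log Z(\mu,I)\ge cM$. By Proposition 9.1, this quantity equals $\kappa\int\theta_0+O(M/L)$. Together with (9.1), this gives $\kappa\asymp M$.

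Assume $\|B\|_{C^1}\le1$, and let $R_0$ be the centring in the statement. For $A=I+uB$, the function $\theta$ in (9.2) is
$$
\theta_0\Big(1+\frac{u\operatorname{tr}B(x,x)}{d+2}+O(u^2)\Big).
$$
By (9.1), $\kappa_s=\kappa+O(M/L)$ on bounded sets, and a change of $O(u)$ in its argument changes it by $O(|u|M/L+1)$. So (9.2) gives
$$
\log\frac{Z(\nu,I+uB)}{Z(\nu,I)}=-uR_0+O\Big(Mu^2+\frac{M|u|}{L}+\frac M{L^2}\Big).
$$
Taking $u=\mp1/L$ in (7.4) yields $\langle e^{\pm(R_B-R_0)/L}\rangle\le e^{CM/L^2}$. The claim follows from (7.1), since $M\ge L^2$. ∎

# Part III. Analysis of the fluctuations

## 11 Proofs of the main results

We fix a data sequence on which the almost sure assumptions hold, and take $(s,\nu)=(s_t,\mathbb P_t)$.

### 11.1 Proof of Theorem 3.1 completed

By (7.2), $\|H_f\|_2\le CM\|f\|$. Thus $\eta\le C\sqrt s\,\epsilon^2$, which tends to zero because $d_0<2$. By (8.1), Remark 8.1 applies to $Q=\nu$ with $\eta'=C\sqrt s\,\epsilon^2$. Proposition 8.2 gives both assertions. ∎

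### 11.2 Proof of Theorem 3.2 completed

Since $R_I=\frac s2W_2^2(\nu,P)$, Proposition 10.1 with $B=I$ gives
$$
\frac{sq_t}{2d}=\frac\kappa{d+2}\int_{K_0}\theta_0+O(M/L).\tag{11.1}
$$
In particular $q_t\asymp\epsilon^2$. Apply the same proposition to $B_f$, whose trace on the diagonal is $\Delta f$, and bound $\Sigma_{\psi_f}$ by (7.3). With (11.1), we obtain
$$
\Big\|H_f-\frac{sq_t}{2d}\mu^\star(\Delta f)\Big\|_2\le C\|f\|M/L .
$$
Therefore $\eta\le CM/(L\sqrt s)$. By (8.1), Remark 8.1 applies to $Q=\hat P_t$ with the same bound for $\eta'$.

Now (8.3) gives the inequality in (i). Its right side is $\|f\|\,o(q_t)$ because $\epsilon^2\ge\sqrt{L/s}$ for $d\ge2$. If $f=|x|^2$ on $K$, it follows that $\sqrt s(P-\mathbb P_t)f\to-\infty$ in posterior probability. This disproves Conjecture 1.1.

For $d=2$ we have $M=\sqrt{sL}$, so $\eta$ and $\eta'$ are $O(L^{-1/2})$. Proposition 8.2 proves (ii). ∎

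### 11.3 Proof of Theorem 3.3 completed

Write $\delta=\delta_t$. For $i\le j$, let $E_{ij}$ be the matrix with ones in positions $(i,j)$ and $(j,i)$ and zeros elsewhere. Fix $B=e_kE_{ij}$. Condition on all coefficients in (3.1) except the coefficient $u$ of $B$, which is uniform on an interval $\mathcal I$ of length $2\delta[k]^{-n}$.

The function $-s\mathcal W_A(\nu,P)$ is a supremum of affine functions of $u$. By Hölder's inequality, $\Psi(u)=\log Z$ is convex. It therefore has a second order Taylor expansion at almost every $u$. By (7.4),
$$
\log\langle e^{-hR_B}\rangle_u\le\Psi(u+h)-\Psi(u)
$$
for $h$ of either sign. Comparing expansions at $h=0$ gives, for almost every $u$,
$$
\Psi'(u)=-\langle R_B\rangle_u,\qquad\operatorname{Var}_u(R_B)\le\Psi''(u).
$$
By (7.2), $|\Psi'|\le CM$ on $\mathcal I$, so $\int_{\mathcal I}\Psi''\le CM$. Divide by $|\mathcal I|$. Treating the coefficients of $V^\delta$ in the same way with Lemma 7.3, we obtain
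$$
\mathbb E_{\mathbf Q}\operatorname{Var}(R_{e_kE_{ij}})\le CM[k]^n/\delta,\qquad\mathbb E_{\mathbf Q}\operatorname{Var}(\Sigma_{e_k})\le CM[k]^n/\delta .
$$

Define
$$
\Xi_t^2=\frac1s\sum_{k\in\mathbb Z^{2d}}\sum_{i\le j}\frac{\operatorname{Var}(R_{e_kE_{ij}})}{[k]^{2(p-3)}}+\frac1s\sum_{k\in\mathbb Z^d}\frac{\operatorname{Var}(\Sigma_{e_k})}{[k]^{2(p-3)}} .
$$
Since $n-2(p-3)=-2d-2$, the bounds above are summable, and
$$
\mathbb E_{\mathbf Q}\,\Xi_t^2\le C\epsilon_t^2/\delta_t .\tag{11.2}
$$

Now fix the geometry and expand $B_f$ and $\psi_f$ in their Fourier series, which converge uniformly. Their Sobolev norms of order $p-3$ are at most $C\|f\|$. The maps $B\mapsto R_B$ and $\phi\mapsto\Sigma_\phi$ are linear, so the Minkowski and Cauchy–Schwarz inequalities give
$$
\eta\le C(\Xi_t+1/s).
$$
This holds for every geometry, so it does not matter that $B_f$ and $\psi_f$ depend on the random coefficients.

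In both cases of the theorem, (11.2) shows that $\Xi_t\to0$ in $\mathbf Q$-probability. Every subsequence has a further subsequence along which this convergence is almost sure. Proposition 8.2 applies along it, with $a\to I$ uniformly in case (i). This proves convergence in probability. The total variation rate follows from (8.4) and (11.2), since $\mathcal E^a_{\mathbb P_t}(f)\ge c\,\mathcal E_\mu(f)$ eventually.

Finally, let $\delta$ be fixed and $s_t\ge t^b$. Then (11.2) implies $\sum_t\Xi_t^2/t<\infty$, $\mathbf Q$-almost surely. By Kronecker's lemma, the Cesàro means of $\Xi_t^2$ tend to zero. Hence $\Xi_t\to0$ along a set of times of density one, and Proposition 8.2 applies there. ∎

### 11.4 Proof of Corollary 3.4

(i) Convergence of the posterior implies convergence of its quantiles. The endpoints of the relevant interval are therefore
$$
\mathbb P_tf\pm z\sqrt{\mathcal E_\mu(f)/(\beta t)}+o_{\Pr}(t^{-1/2}).
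$$
The coverage formula follows from the assumed central limit theorem. For i.i.d. data, $\varsigma^2=\operatorname{Var}_\mu f$, which gives the spectral gap criterion.

(ii) The numbers
$$
b_t=\frac{\kappa_{s_t}(0)}{(d+2)s_t}\int_{K_0}\theta_0\,\Delta f\,dx
$$
are deterministic, with $|b_t|\asymp\epsilon_t^2$. By Theorem 3.2(i), (11.1) and Chebyshev's inequality, both endpoints of $I_t(f)$ equal $\mathbb P_tf-b_t(1+o(1))$ almost surely. Coverage thus requires
$$
\sqrt t(\mathbb P_t-\mu)f=\sqrt t\,b_t(1+o(1)).
$$
Consider any subsequence along which $\sqrt t\,b_t$ converges in $[-\infty,\infty]$. The left side has a tight and atomless limit, so the probability of this event tends to zero along the subsequence. Hence it tends to zero along the full sequence. ∎

## References

[1] R. Bauerschmidt, P. Bourgade, M. Nikula and H.-T. Yau, The two-dimensional Coulomb plasma: quasi-free approximation and central limit theorem, *Adv. Theor. Math. Phys.* 23 (2019).

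[2] P. G. Bissiri, C. C. Holmes and S. G. Walker, A general framework for updating belief distributions, *J. R. Stat. Soc. B* 78 (2016).

[3] G. Bouchitté, C. Jimenez and M. Rajesh, A new $L^\infty$ estimate in optimal mass transport, *Proc. Amer. Math. Soc.* 135 (2007).

[4] I. Castillo and R. Nickl, Nonparametric Bernstein–von Mises theorems in Gaussian white noise, *Ann. Statist.* 41 (2013).

[5] I. Castillo and R. Nickl, On the Bernstein–von Mises phenomenon for nonparametric Bayes procedures, *Ann. Statist.* 42 (2014).

[6] V. Chernozhukov and H. Hong, An MCMC approach to classical estimation, *J. Econometrics* 115 (2003).

[7] L. Dello Schiavo, The Dirichlet–Ferguson diffusion on the space of probability measures over a closed Riemannian manifold, *Ann. Probab.* 50 (2022); arXiv:1811.11598.

[8] N. García Trillos and D. Slepčev, On the rate of convergence of empirical measures in $\infty$-transportation distance, *Canad. J. Math.* 67 (2015); arXiv:1407.1157.

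[9] S. Ghirlanda and F. Guerra, General properties of overlap probability distributions in disordered spin systems, *J. Phys. A* 31 (1998).

[10] S. Graf and H. Luschgy, *Foundations of Quantization for Probability Distributions*, Springer, 2000.

[12] K. Johansson, On fluctuations of eigenvalues of random Hermitian matrices, *Duke Math. J.* 91 (1998).

[13] G. Lambert, M. Ledoux and C. Webb, Quantitative normal approximation of linear statistics of $\beta$-ensembles, *Ann. Probab.* 47 (2019).

[14] T. Leblé and S. Serfaty, Fluctuations of two dimensional Coulomb gases, *Geom. Funct. Anal.* 28 (2018).

[15] A. Y. Lo, Weak convergence for Dirichlet processes, *Sankhyā A* 45 (1983).

[16] T. Matsubara, J. Knoblauch, F.-X. Briol and C. J. Oates, Robust generalised Bayesian inference for intractable likelihoods, *J. R. Stat. Soc. B* 84 (2022).

[17] T. Mildner, Asymptotics of Gibbs posterior measures on infinite-dimensional hypothesis spaces, arXiv:2611.23214 (2026).

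[18] J. W. Miller, Asymptotic normality, concentration, and coverage of generalized posteriors, *J. Mach. Learn. Res.* 22 (2021).

[19] P. Muliere and L. Tardella, Approximating distributions of random functionals of Ferguson–Dirichlet priors, *Canad. J. Statist.* 26 (1998).

[20] X. Nguyen, Convergence of latent mixing measures in finite and infinite mixture models, *Ann. Statist.* 41 (2013).

[22] I. Nourdin and G. Peccati, *Normal Approximations with Malliavin Calculus*, Cambridge University Press, 2012.

[23] F. Otto, The geometry of dissipative evolution equations: the porous medium equation, *Comm. Partial Differential Equations* 26 (2001).

[24] D. Panchenko, *The Sherrington–Kirkpatrick Model*, Springer, 2013.

[25] P. Rosa, Semiparametric Bernstein–von Mises theorems from Stein's method, arXiv:2609.37939 (2026).

[26] S. Serfaty, Gaussian fluctuations and free energy expansion for Coulomb gases at any temperature, *Ann. Inst. Henri Poincaré Probab. Stat.* 59 (2023); arXiv:2003.11704.

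[27] J. Sethuraman, A constructive definition of Dirichlet priors, *Statist. Sinica* 4 (1994).

[28] C. Villani, *Optimal Transport: Old and New*, Springer, 2009.
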